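# The Horizon of Robust Temporal Difference Learning in Critical Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Rates for undiscounted temporal difference (TD) learning depend on the length of episodes, and the standard bound on this length grows with the largest penalty. In critical domains that penalty is huge. We ask whether it really slows down the four $\kappa$-methods of Klima, Bloembergen, Kaisers and Tuyls, which model an attacker who takes control with probability $\varkappa$. We consider deterministic domains with $n$ states, reversible moves, step costs in $[1,C]$ and arbitrary terminal penalties. For single-agent Q($\kappa$) with $\varkappa\le1/2$, optimal play lasts at most $12Cn\min\{n,1/(1-2\varkappa)\}$ steps in expectation, whatever the penalties. The dependence on $n$ and $\varkappa$ is optimal. Consequently, Q($\kappa$) converges from a pessimistic table at a geometric rate that is independent of the penalties. The other three methods have no such guarantee. Each can need exponentially many updates, even with unit costs and arbitrarily rare attacks.

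## 1 Introduction

A designer tells a learning agent that an outcome is unacceptable by giving it a very large penalty $P$. If an attacker occasionally takes control, the agent usually cannot rule that outcome out. It will then accept up to $P\eta$ extra steps to reduce the risk by $\eta$, and the attacker is glad to delay it further. One might therefore expect episodes, and with them learning, to become exponentially slow for large $P$.

Klima et al. [7] introduced four TD methods for such attacks and evaluated them on undiscounted grid worlds. In this article we ask: *for which of these methods can the size of the penalty make learning slow?* We answer this for deterministic domains in which every move that does not end the episode can be undone.

Exactly one method, single-agent Q($\kappa$), has a polynomial horizon for all penalties. For it, no domain is worse than a plain corridor by more than a factor $O(C)$. The property is lost if we add a second agent, include exploration in the target, or let the attack probability take two values. It is also lost if random failures replace the attacker.

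Section 2 discusses related work and Section 3 recalls the methods. Section 4 defines the domains, Section 5 contains the analysis, and Section 6 shows that the bounds are tight. Section 7 concludes.

## 2 Related Work

In **robust reinforcement learning**, the backup of Q($\kappa$) also appears in the work of Gaskett [4] and Tessler et al. [15]. The convergence theorems of [7] are asymptotic and assume discounting. Finite-time bounds for ordinary Q-learning are known for discounted problems [3], and for deterministic problems without an attacker [8].

The theory of **stochastic shortest paths** covers undiscounted problems and games [2, 11]. It bounds the length of optimal play by the value divided by the least step cost, a bound that grows linearly in $P$. Ibsen-Jensen [6] recently gave a polynomial-time algorithm for approximating the values of general stochastic games. It works from the model, and bounds neither the length of play nor the number of TD updates. Our lower bounds use no complexity assumption.

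On undirected graphs, the fixed point of Q($\kappa$) is the value of **biased tug-of-war** [12, 13]. Without step costs, Lazarus et al. [9] and Peres and Šunić [14] compute this value by finding steepest paths. The potential in our main proof is the biased slope of [14], and the idea that slopes are monotone along optimal play comes from [9, 13]. Step costs destroy this monotonicity, and our argument shows that an approximate version suffices. Amir et al. [1] prove polynomial rates for the unbiased, cost-free update. For the biased update, Peres and Šunić [14, Section 1.5] note that they know no good bound on the number of iterations. Corollary 2 supplies one.

## 3 Background

We use costs, so the table is $J=-Q$, and we do not discount. After taking action $a$ in state $s$, paying $c(s,a)$ and arriving in $s'$, a TD method performs the update

$$J(s,a)\leftarrow(1-\alpha_t)J(s,a)+\alpha_t\big[c(s,a)+v_J(s')\big].$$

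At a terminal state, $v_J$ is the terminal cost. At other states it depends on the method [7]. Write $p=1-\varkappa$.

For **Q($\kappa$)**,

$$v_J(s)=p\min_aJ(s,a)+\varkappa\max_aJ(s,a).$$

For **Expected SARSA($\kappa$)** with exploration rate $\epsilon$,

$$v_J(s)=p(1-\epsilon)\min_aJ(s,a)+\frac{p\epsilon}{|A|}\sum_aJ(s,a)+\varkappa\max_aJ(s,a).$$

For **two-agent Q($\kappa$)**, abbreviating $J(s,a_1,a_2)$ to $J$,

$$v_J(s)=p\min_{a_1,a_2}J+\frac\varkappa2\max_{a_1}\min_{a_2}J+\frac\varkappa2\max_{a_2}\min_{a_1}J.$$

We need **two-agent Expected SARSA($\kappa$)** only when the second agent has a single action. It then equals the single-agent version with parameter $\varkappa/2$.

All these backups are monotone, are positively homogeneous, and commute with adding a constant. A *sweep* is a sequence of updates in which every state–action pair occurs. We write $\mathcal T$ for the simultaneous update of all pairs with learning rate 1.

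## 4 Reversible Critical Domains

We begin with the intuition. Under optimal play, the value of the current state moves like a gambler's fortune: up after an attack and down otherwise. A gambler can stay in a game for a long time by raising the stake after losses and returning to a small stake after a win. In a reversible domain, however, the edge just used is still available, which limits how quickly the stake can shrink. For Q($\kappa$), this limit is just strong enough to exclude such strategies.

### 4.1 Formal Model

A *domain* has a set $S$ of $n$ nonterminal states, a finite action set $A$, and finitely many terminal states with costs in $[0,P]$. Each action has one successor and a cost $c(s,a)\in[1,C]$. Several actions may share a successor, and every state can reach a terminal state.

The domain is *reversible* if, for $s,s'\in S$, some action leads from $s'$ to $s$ whenever some action leads from $s$ to $s'$. The two costs may differ.

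The following fact is standard (compare [10, 11]).

**Lemma 1.** *With positive step costs, each backup above has at most one fixed point $J^\star$. For Q($\kappa$) with $\varkappa<1$, a fixed point exists.*

*Proof.* Let $v,w$ be the state values of two fixed points, and let $0<\theta<1$. At a nonterminal state,

$$\theta v(s)-w(s)\le\max(\theta v-w)-(1-\theta)\min c.$$

So the maximum is attained at a terminal state. Letting $\theta\to1$ gives $v\le w$, and symmetry gives equality.

For existence, let $d(s)$ be the distance to the terminal states. The iterates $\mathcal T^t0$ increase. By induction, their state values stay below $P+M(1-(p/2)^{d(s)})$ whenever $M(p/2)^n\ge\max c$. Hence they converge to a fixed point. ∎

We write $u=v_{J^\star}$. Fixing actions that attain the minima and maxima in the backup of $J^\star$ defines a Markov chain, which we call *optimal play*. Its number of steps until termination is $T$. For Q($\kappa$), each move of the agent strictly decreases $u$, so the chain terminates almost surely.

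## 5 Theoretical Analysis

In Sections 5.1 and 5.2 we consider single-agent Q($\kappa$) in a reversible domain, with $0<\varkappa\le1/2$. Define

$$\rho=\frac\varkappa p,\qquad m=\sum_{i=0}^{n-1}\rho^i\le\min\Big\{n,\frac1{1-2\varkappa}\Big\},\qquad\tau=12Cnm.$$

We first bound the length of optimal play and then derive a convergence rate. Section 5.3 treats the other methods.

### 5.1 The Length of Optimal Play

**Theorem 1.** *For all terminal costs, all ways of breaking ties and all initial states, optimal play satisfies $\mathbb E\,T\le\tau$.*

*Proof.* Let $\underline u(s)$ and $\overline u(s)$ be the least and greatest values of $u$ among the successors of $s$. Since costs lie in $[1,C]$,

$$e(s):=u(s)-p\,\underline u(s)-\varkappa\,\overline u(s)\in[1,C].$$

Moreover, the agent moves to a state of value at most $\underline u(s)+C$, and the attacker moves to a state of value at least $\overline u(s)-C$.

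*Step 1: an almost monotone potential.* Using $1/p=1+\rho$, define

$$H(s):=\rho u(s)-\underline u(s)=\rho\overline u(s)-u(s)+e(s)/p.$$

Suppose the chain moves from $s$ to a nonterminal state $s'$. Reversibility gives $\underline u(s')\le u(s)\le\overline u(s')$. If the agent moved, then

$$H(s')\ge\rho\overline u(s')-u(s')\ge\rho u(s)-\underline u(s)-C=H(s)-C.$$

If the attacker moved, then

$$H(s')=\rho u(s')-\underline u(s')\ge\rho\overline u(s)-\rho C-u(s)\ge H(s)-3C.$$

Fix a communicating class $K\subseteq S$ of the chain, with $k$ states. Any two of its states are joined in both directions by fewer than $k$ transitions. Thus $H$ varies by at most $B:=3Ck$ on $K$.

*Step 2: height is controlled by the local drop.* Put

$$D(s)=u(s)-\underline u(s),\qquad w(s)=u(s)-\min_{x\in K}\underline u(x).$$

Note that $D\ge1$. We claim that

$$w(s)\le m\,(D(s)+B)\qquad(s\in K).\tag{1}$$

Follow transitions within $K$ from $s$ to a minimiser of $\underline u$, and append its lowest successor. This gives a path $s=s_0,\dots,s_j$ with $j\le k$. For $i<j$,

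$$u(s_{i+1})\ge\underline u(s_i)=\rho u(s_i)-H(s_i)\ge\rho u(s_i)-H(s)-B.$$

The numbers $d_i=u(s)-u(s_i)$ therefore satisfy $d_{i+1}\le\rho d_i+D(s)+B$. Since $d_0=0$ and $d_j=w(s)$, this proves (1).

*Step 3: time spent in $K$.* Start the chain $(X_t)$ in $K$ and stop it when it leaves $K$. Then $w(X_t)\ge0$, including at the exit. Each step costs at least 1, so $w(X_t)+t$ is a supermartingale up to the exit. Hence the expected exit time from $s$ is at most $w(s)$.

Call $s\in K$ *flat* if $D(s)\le B$, and *steep* otherwise. By (1), the expected time in $K$ from the first visit to a flat state onwards is at most $2mB=6Ckm$.

At a steep state, $D(s)>3C$ and $w(s)\le2mD(s)$. With probability $p\ge1/2$, the agent moves to a state $s'$ with

$$w(s')\le w(s)-D(s)+C\le\Big(1-\frac1{3m}\Big)w(s).$$

The chain cannot return to $s$ after leaving $K$. By optional stopping, it returns from $s'$ with probability at most $w(s')/w(s)$. Each visit to $s$ is therefore the last with probability at least $1/(6m)$, so $s$ is visited at most $6m$ times in expectation.

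The expected time in $K$ is thus at most $6Ckm+6km\le12Ckm$. Each class is entered at most once, and the class sizes sum to $n$. ∎

### 5.2 Rate of Convergence to the Robust Fixed Point

Theorem 1 concerns only optimal moves. The moves selected by a partly learned table may cycle forever. We avoid analysing them by comparing the table with the fixed point $J^\delta$ for the step costs $c+\delta$.

**Lemma 2.** *Each entry of $J^\delta$ is nondecreasing in $\delta$. It is $(\tau+1)$-Lipschitz on $[0,\infty)$ and $(2\tau+1)$-Lipschitz on $[-1/2,0]$.*

*Proof.* Fix stationary choices for the agent and the attacker whose chain terminates. Their cost table is affine in $\delta$, with slope $1+\mathbb E_{s'}T$ at an action leading to $s'$. By Lemma 1, the choices are optimal exactly when they attain the minima and maxima of this table. These are weak linear inequalities, so they hold on a closed interval of values of $\delta$.

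Finitely many such intervals cover $[-1/2,\infty)$. Hence $J^\delta$ is continuous and piecewise affine, with slopes given by optimal play. After division by $1+\delta$, the step costs lie in $[1,C]$ if $\delta\ge0$, and in $[1,2C]$ if $\delta\ge-1/2$. Theorem 1 now bounds the slopes. ∎

**Theorem 2.** *Run Q($\kappa$) with updates in any order and learning rates in $[\alpha,1]$. Every block of $\lceil2(\tau+1)/\alpha\rceil$ sweeps reduces $\max(J-J^\star)^+$ by at least half. In particular, from the constant table $J_0=P+C(\tau+1)$, the error $\|J-J^\star\|_\infty$ is at most $\eta\le1$ after*

$$O\Big(\frac{Cnm}{\alpha}\log\frac{P+C\tau}{\eta}\Big)$$

*sweeps.*

*Proof.* Suppose $J\le J^\star+r$, and set $\delta=r/(2(\tau+1))$. Then $J\le J^\delta+r$.

Whenever $J\le J^\delta+b$ with $b\ge0$, every target satisfies

$$c(s,a)+v_J(s')\le J^\delta(s,a)+b-\delta.$$

So the bound persists, and an entry that has been updated exceeds $J^\delta$ by at most $b-\alpha\delta$. One sweep therefore replaces $b$ by $(b-\alpha\delta)^+$. After $\lceil r/(\alpha\delta)\rceil$ sweeps, Lemma 2 gives $J\le J^\delta\le J^\star+r/2$.

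By Theorem 1, $u\le P+C\tau$, so $J_0\ge J^\star\ge0$. Monotonicity preserves $J\ge J^\star$, and the second claim follows. ∎

The rate survives noisy rewards. We separate the noise from the table as in [16].

**Corollary 1.** *Let the learning rate be $\alpha$ and let $J_0\ge J^\star$. Suppose each observed cost has an error with conditional mean zero and magnitude at most $\nu$. Let $0<\zeta\le1/2$. With probability at least $1-2Nn|A|e^{-\zeta^2/(2\alpha\nu^2)}$, throughout the first $N$ updates,*

$$\|J-J^\star\|_\infty\le2^{-j}\|J_0-J^\star\|_\infty+2(\tau+1)\zeta,$$

*where $j$ is the number of completed blocks.*

*Proof.* Start from $W=0$. At an update of $(s,a)$ with error $\xi$, set $W(s,a)\leftarrow(1-\alpha)W(s,a)+\alpha\xi$. The squared weights in this average sum to at most $\alpha$. Azuma's inequality, with a union bound over pairs and visit counts, gives $\|W\|_\infty\le\zeta$ with the stated probability.

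On this event, $J-W$ follows the noiseless update with targets perturbed by at most $\zeta$. By monotonicity, it stays above $J^{-\zeta}$ and below the noiseless run with costs $c+\zeta$. Apply Theorem 2 to that run, and Lemma 2 to $J^{\pm\zeta}$. ∎

We can also answer the question left in [14].

**Corollary 2.** *Consider biased tug-of-war without step costs on a finite connected undirected graph. Start value iteration from above if $\varkappa\le1/2$, and from below if $\varkappa\ge1/2$. Its error halves every $O(n^2)$ iterations, and every $O(n)$ iterations for fixed $\varkappa\ne1/2$.*

*Proof.* Let $\varkappa\le1/2$, and give every step the cost $\delta>0$. The proof of Lemma 2 applies with $C=1$ for all such $\delta$. As $\delta\downarrow0$, the tables $J^\delta$ decrease to a fixed point $J^0$, which is unique by [14], and $J^\delta\le J^0+(\tau+1)\delta$. The halving argument of Theorem 2 needs nothing more. Negating all values exchanges $\varkappa$ and $1-\varkappa$. ∎

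### 5.3 The On-Policy and Multi-Agent Cases

We first show that long episodes force slow learning.

**Lemma 3.** *Consider any of the backups in a domain with unit costs. Suppose that distinct successors of each state have values of $u$ differing by more than 1. From any $J_0\ge J^\star+1$, reaching error $1/2$ takes at least $\frac12\max_s\mathbb E_sT$ updates, even if each update may change all entries at once.*

*Proof.* The tables $J'_t=\mathcal T^t(J^\star+1)$ decrease and lie between $J^\star$ and $J^\star+1$. By induction, any run stays above $J'_t$ during its first $t$ updates.

By the gap assumption, $J'_t$ orders the actions as $J^\star$ does. Its errors therefore follow the linear recursion of optimal play, which gives $v_{J'_t}(s)-u(s)=\Pr_s(T>t)$. If all these probabilities are at most $1/2$, the Markov property gives $\mathbb E_sT\le2t$ for every $s$. ∎

**Theorem 3.** *Fix one of the following methods, with rational parameters:*

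1. *Q($\kappa$) with a state-dependent attack probability taking two values $0<\varkappa_1<\varkappa_2\le1/2$;*
2. *two-agent Q($\kappa$) with $0<\varkappa\le1/2$;*
3. *single- or two-agent Expected SARSA($\kappa$) with $0\le\varkappa<1/2$ and $\epsilon>0$.*

*For infinitely many $n$, there is a reversible domain with unit costs, a bounded number of actions and two terminal states, of costs $0$ and $P=2^{O(n)}$, in which optimal play lasts $2^{\Omega(n)}$ steps in expectation. From any $J_0\ge J^\star+1$, the method needs $2^{\Omega(n)}$ updates to reach error $1/2$.*

*Proof for two attack probabilities.* We construct a chain that is trapped for a long time, together with a harmonic height function $h$ that makes its moves optimal. Put $\rho_i=\varkappa_i/(1-\varkappa_i)$, so that $\rho_1<\rho_2\le1$.

*Step 1: the graph.* For an integer $\ell\ge2$, let

$$\omega=\Big(\sum_{i=1}^\ell\rho_2^{-i}\Big)^{-1},\qquad z^*=\frac{1-\rho_1}{1-\rho_1(1+\omega)}.$$

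As $\ell\to\infty$, we have $\omega\to0$, $z^*\to1$ and $\omega\rho_2^{-\ell}\to1-\rho_2$. We can therefore fix $\ell$, and then $L\ge2$, such that

$$\rho_1(1+\omega)<1,\qquad z^*\omega\rho_2^{-\ell}<1-\rho_1,\qquad\omega(\rho_1^{-L}-1)>1/\rho_1.\tag{2}$$

For a large integer $R$, take the undirected path

$$x_{L+R},\dots,x_2,x_1,y_0,y_1,\dots,y_R.$$

Its two ends are terminal. For each $0\le k<R$, join $y_k$ to $x_{L+k}$ by a new path of $\ell$ edges, called *ramp $k$*. The resulting ladder has degree at most three and $n=\Theta(R)$. The states $x_j$ have attack probability $\varkappa_1$, and all others have $\varkappa_2$.

*Step 2: heights.* Put $G_k=\rho_1^{-(L+k)}$ and

$$z_0=1-\rho_1^L,\qquad z_{k+1}=1-\rho_1+\rho_1(1+\omega)z_k.$$

The sequence $z_k$ increases to $z^*$. Define $h(x_j)=\rho_1^{-j}$ and $h(y_k)=(1-z_k)G_k$. Then

$$h(y_0)=1,\qquad h(y_k)-h(y_{k+1})=\omega z_kG_k.$$

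Let the $i$th edge of ramp $k$, counted from $y_k$, rise by $\omega\rho_2^{-i}z_kG_k$. These rises sum to $z_kG_k=h(x_{L+k})-h(y_k)$, as required.

At $x_{L+k}$, the second condition in (2) places the ramp neighbour strictly between $x_{L+k-1}$ and $x_{L+k+1}$ in height. At $y_k$, the lowest neighbour is $y_{k+1}$ and the highest is on the ramp. The latter holds for $k\ge1$ because $z_kG_k$ increases strictly, and for $k=0$ by the third condition in (2).

Hence, at a state with attack probability $\varkappa_i$, the drop to the lowest neighbour is $\rho_i$ times the rise to the highest. Consider the chain that moves to the highest neighbour with probability $\varkappa_i$ and to the lowest otherwise. The function $h$ is harmonic for this chain.

*Step 3: the chain is trapped.* We use a standard drift argument [5]. Set $\Phi(x_j)=j-L$. On $y_k$ and the interior of ramp $k$, set $\Phi=k+2f$, where $f$ is the expected time to reach some $x_j$ when $R=\infty$. The function $f$ is bounded, because $\ell$ consecutive attacks always suffice.

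The increments of $\Phi$ along edges are bounded independently of $R$. Its drift is $2\varkappa_1-1<0$ at $x_j$ for $j\ge2$, and at most $-1$ on the states $y_k$ and the ramp interiors. Taylor expansion gives constants $\lambda,b>0$ such that, at every nonterminal state,

$$\mathbb E\big[e^{\lambda\Phi(X_{t+1})}\mid X_t\big]\le e^{\lambda\Phi(X_t)}+b.$$

Here $b$ accounts for the state $x_1$. Both terminal states have $\Phi\ge R$. Optional stopping from $y_0$ gives $e^{\lambda R}\le O(1)+b\,\mathbb E_{y_0}T$, so $\mathbb E_{y_0}T=2^{\Omega(n)}$. Also $\max_s\mathbb E_sT=2^{O(n)}$, since $n$ consecutive downward moves end the episode.

*Step 4: the chain is optimal play.* Give the terminal states the costs $Mh$, and put $u(s)=Mh(s)+\mathbb E_sT$. This is the expected total cost of the chain with unit step costs.

The heights are rationals with $O(n)$ bits. For a suitable $M=2^{O(n)}$, the inequality $h(s)>h(s')$ therefore implies $u(s)>u(s')+1$. The chain's moves then attain the minimum and maximum at every state, so $u$ is the fixed point. Adding a constant makes the terminal costs $0$ and $P$. Lemma 3 gives the bound on updates. ∎

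*Proof for two-agent Q($\kappa$).* Take the domain above with $\varkappa_1=\varkappa/2$ and $\varkappa_2=\varkappa$. Each agent has three actions, which name the neighbours of the current state, with repetition if necessary.

At the states $x_j$, the first agent alone determines the move. An attack on the second agent has no effect, so the backup is that of Q($\kappa$) with probability $\varkappa/2$.

At every other state, the named move is made if the two actions agree. Otherwise the episode ends at $x_{L+R}$, which has the largest value of $u$. The minimum of each row and each column of $J^\star(s,\cdot,\cdot)$ is then on the diagonal. Both attack terms equal the largest diagonal entry, which gives attack probability $\varkappa$.

The values and optimal play are thus unchanged, and Lemma 3 applies. ∎

*Proof for Expected SARSA($\kappa$).* By Section 3, it suffices to treat one agent. Build the ladder with rational parameters

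$$\varkappa<\varkappa_1<\varkappa_2<\min\{1/2,\varkappa+p\epsilon\}.$$

We modify it twice.

First, replace $z_k$ by $z^*$ for all $k\ge k_0$, where $k_0$ is a large constant. Only the drop from $y_{k_0-1}$ to $y_{k_0}$ departs from its formula, and it does so by a factor tending to 1 as $k_0\to\infty$. All orderings of neighbours persist. Harmonicity is restored by slightly changing the upward probability at $y_{k_0-1}$, which stays in $(\varkappa,\varkappa+p\epsilon)$. Up to scaling, the heights around a state now form one of finitely many rational patterns, independently of $R$.

Second, at a state with three neighbours, write the middle height as $\theta h_{\max}+(1-\theta)h_{\min}$. Give that neighbour a small rational probability $\mu$, taking $\mu\theta$ from the highest neighbour and $\mu(1-\theta)$ from the lowest. This preserves harmonicity. For a small constant $\mu$, the drift of $\Phi$ remains uniformly negative outside $\{x_1,y_{k_0-1}\}$, where $\Phi$ is bounded. So Step 3 still holds.

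For small $\mu$, the highest neighbour has probability greater than $\varkappa$, and the lowest has probability greater than $p(1-\epsilon)$. Subtract these amounts and divide by $p\epsilon$. The result is a positive rational distribution on the neighbours, and only finitely many such distributions occur. Let $|A|$ be a common denominator, and assign actions to neighbours in these proportions. When the neighbours are ordered by height, the backup of Expected SARSA($\kappa$) produces exactly this chain. Step 4 completes the proof. ∎

For $\varkappa=0$, this last chain is also optimal play for an agent whose action is replaced by a uniformly random one with probability $\epsilon$. Random failures can thus cause an exponential delay that an optimal attacker never causes.

## 6 Examples and Results

We now examine the bounds and assumptions for single-agent Q($\kappa$) on domains that can be solved by hand.

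**Corridor: dependence on $n$ and $\varkappa$.** Take a path of $n$ states with unit costs, a goal beyond one end and a loop at the other. Starting from the loop, the successive drops in $u$ satisfy $d_1=1/p$ and $d_{j+1}=1/p+\rho d_j$. For $\varkappa\le1/2$, the expected duration from that end is

$$\frac1p\sum_{j=1}^n(1+\rho+\dots+\rho^{j-1})\ge\frac{nm}2.$$

Theorem 1 is therefore tight up to a constant for fixed $C$. By Lemma 3, so is the halving time of Theorem 2 for simultaneous updates with $\alpha=1$. For fixed $\varkappa>1/2$, the same sum is exponential in $n$.

**Bridge: dependence on $C$ and on reversibility.** Take a path $s_0,\dots,s_n$ with goal $s_n$ and a loop at $s_0$. Join $s_0$ to each $s_j$ with $2\le j<n$. Let $\Delta_0=0$ and $p\Delta_{j+1}=1+\Delta_j$. The added moves $s_0\to s_j$ cost $\Delta_j$, and all other moves cost 1.

Substitution shows that $u(s_j)=\Delta_n-\Delta_j$: the agent advances, and the attacker returns it to $s_0$. Only moves of cost 1 are used, so the expected duration is $\Delta_n>\Delta_{n-1}=C$. For fixed $\varkappa$ we have $n=O(\log C)$. The factor $C$ in Theorem 1 therefore cannot be replaced by a smaller power. Deleting the expensive moves leaves an irreversible domain with unit costs and exponential duration.

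**Dead end: dependence on the initial table.** Fix $\varkappa<1/2$. Take a path $s_1,\dots,s_n$ with unit costs, and join $s_1$ to two terminal states of costs $0$ and $P=\rho^{1-n}$. Then $u(s_n)\ge u(s_1)\ge\varkappa P$.

Start from the zero table. Since $p\rho^2+\varkappa=\rho$, induction gives

$$v_{\mathcal T^t0}(s_j)\le P\rho^j+2t.$$

Any $t$ updates leave the table below $\mathcal T^t0$, so the estimate at $s_n$ is at most $1+2t$. Reaching half its true value takes exponentially many updates, whereas the pessimistic table of Theorem 2 needs $O(n^2/\alpha)$ sweeps. The same calculation without step costs shows that, for $\varkappa\ne1/2$, the iteration in Corollary 2 can be exponentially slow from the opposite side.

**Cliff Walking.** In the single-agent domain of [7], a fall returns the agent to the start, which is irreversible. We can instead make the cliff terminal and include $u(\text{start})$ in its penalty. This changes no values. Theorem 1 then bounds the expected time until the next fall or arrival, for every layout of the cliffs. Independence from $P$ matters here, because $u(\text{start})$ can be exponential even if a fall costs only 100. The theorem does not bound the number of falls.

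## 7 Discussion and Conclusion

In reversible domains with $\varkappa\le1/2$, the horizon of single-agent Q($\kappa$) is at most $O(C)$ times that of a corridor. With pessimistic initialisation, the penalty enters the number of sweeps only through a logarithm. For the on-policy and two-agent methods, both the horizon and the number of updates can be exponential in $n$, and at least a fixed power of $P$.

The positive results assume deterministic transitions, and Theorem 3 shows that they fail under arbitrarily rare random failures. They also count sweeps, so they leave aside the cost of visiting every state–action pair. Two questions remain open: whether the factors $C$ and $nm$ can be attained simultaneously, and whether $n$ can be replaced by a function of the diameter. The second is related to the duration question for biased tug-of-war on length spaces raised in [12].
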